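# A two-weight minimax study of Gaussian white noise models

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a function on $[0,1]^d$, possibly vector valued, in Gaussian white noise under $\mathbb L^p$ risk. The noise and the loss each carry a known weight. Both weights are arbitrary finite measures, possibly multiplied by singular matrices. No Muckenhoupt or doubling condition is imposed.

Write the smoothness as $s=m+\alpha$, with $m$ an integer and $0<\alpha\le1$. If $d/\alpha<\pi<\infty$ and $1\le p<\infty$, we show that the minimax risk over a ball of $W^{s,\pi}$ is equivalent to the best lower bound given by independent bumps with disjoint supports. If moreover $p\le\pi$, a linear procedure attains it. For $p=\pi=2$ we obtain, for every $s>0$ and every $d$, a formula which counts disjoint bumps. No logarithmic factor is lost, and the constants do not depend on the weights.

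**Keywords:** Minimax, Gaussian noise, two weights, Sobolev balls, sparse priors, linear procedures.

## 1 Introduction

Suppose that $f$ is observed through
$$dY_t=\frac{f(t)}{v(t)}\,dt+\frac1{\sqrt n}\,dW_t,\qquad t\in[0,1],\tag{1}$$
where $v$ is known and $1/v\in\mathbb L^2$. Chesneau (2007) proves that the usual $\mathbb L^p$ rate over Besov balls with index $\pi\ge p$ survives when $v\in\mathbb L^{\max(\pi,2)}$, and that it fails for some power weights. Following Kerkyacharian and Picard (2004), he then changes variables under a Muckenhoupt condition. This makes the noise homogeneous and puts a weight into the loss. All his lower bounds use wavelets with disjoint supports.

Two questions follow. What is the minimax risk when nothing is assumed about the weights in the noise and in the loss? Does the method of disjoint supports always find it?

We study them in a more general model. Let $\mu,\nu$ be finite Borel measures on $I=[0,1]^d$, and let $H,T$ be bounded Borel maps from $I$ to the $N\times N$ matrices. For an unknown $f:I\to\mathbb R^N$ we observe
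$$Y(\varphi)=\langle\varphi,Hf\rangle_\mu+\xi(\varphi),\qquad \varphi\in\mathbb L^2(\mu;\mathbb R^N),\tag{2}$$
where $\xi$ is a standard Gaussian white noise on this Hilbert space. The minimax risk over a Sobolev ball $\mathcal W(L)$ is
$$R=\inf_{\hat u}\sup_{f\in\mathcal W(L)}\mathbb E_f\|\hat u-Tf\|_{\nu,p}^p,\qquad \|u\|_{\nu,p}^p=\int|u|^p\,d\nu .$$
Model (1) is the case $d=N=1$, $H=T=1$, $d\mu=nv^{-2}dt$. Gaussian regression with any fixed design and known variances corresponds to $\mu=\sum_i\sigma_i^{-2}\delta_{x_i}$. Matrices $H$ of rank one give varying coefficient models.

The study has three parts.

1. For $d/\alpha<\pi<\infty$ and all $1\le p<\infty$, Theorem 3.1 determines $R$ up to constants and shows that disjoint bumps always find it. One formula covers the dense, critical and sparse zones. For $p\le\pi$, Theorem 3.2 shows that linear procedures are optimal for all weights.
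2. For $p=\pi=2$, Theorem 4.1 determines $R$ for all $s>0$ and all $d$. This includes $s\le d/2$, where the ball is not bounded in the uniform norm.
3. For model (1) with $\alpha\pi>1$, Theorem 5.1 replaces the bumps by polynomials on dyadic intervals. The function $v$ then enters only through $2m+1$ moments of $v^{-2}$ on each interval.

The closest earlier results are the following.

- With Lebesgue loss, Antoniadis, Pensky and Sapatinas (2014) treat design densities with isolated zeros, and DeVore et al. (2025) treat regular grids at every noise level. Krieg and Sonnleitner (2020) treat arbitrary point sets without noise.
- Two weights appear in the work on covariate shift of Pathak, Ma and Wainwright (2022), Schmidt-Hieber and Zamolodtchikov (2024) and Zamolodtchikov (2026). These papers concern random designs, Hölder smoothness at most one, and restricted families of weights.
- For ellipsoids and quadratic loss, Pathak, Wainwright and Xiao (2024) express the risk as an optimization over operators, in the line of Pinsker (1980). The spectral step in Section 4 is of this classical kind. The new step is Theorem 4.2, which replaces the spectrum by a count of disjoint bumps.
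- Juditsky and Nemirovski (2018) prove that linear procedures are optimal up to logarithmic factors for a large family of convex sets and losses.

To our knowledge, no formula by local bumps was available for arbitrary pairs of weights.

Several ideas are borrowed. Sparse priors come from Donoho and Johnstone (1994), and the duality for linear procedures from Donoho (1994). Convex sets of Taylor polynomials are the language of Fefferman (2005). The fact that only boundedly many scales matter at each point is central in Carruth et al. (2020). The threshold $\pi>d$ is that of the extension theory of Fefferman, Israel and Luli (2014), and Shvartsman (2017) uses maximal functions there much as we do. Counting eigenvalues by local test functions goes back to Birman and Solomyak (1967), Fefferman and Phong (see Fefferman (1983)), Kerman and Sawyer (1986), and Grigor'yan, Netrusov and Yau (2004).

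The results have limits. The procedures use the weights and the ball, so they are not adaptive. Among Besov spaces we treat only $B^s_{\pi,\pi}$ with $s$ not an integer. When $\alpha\pi\le d$ and $(p,\pi)\ne(2,2)$, we prove only a lower bound.

Section 2 presents the tools. Sections 3, 4 and 5 contain the three parts. Technical lemmas are proved in Section 6.

## 2 Function spaces, local inequalities and bumps

Throughout, $s=m+\alpha$ with $m\ge0$ an integer and $0<\alpha\le1$. We take $1<\pi<\infty$ and $1\le p<\infty$. The constants $c,C$, and those implicit in $\asymp$, depend only on $d,N,s,\pi,p$.

### 2.1 Function spaces

For $f\in C^\infty=C^\infty(I;\mathbb R^N)$ define $Sf\ge0$ by
$$Sf(x)^\pi=|f(x)|^\pi+\begin{cases}|\nabla^{m+1}f(x)|^\pi,&\alpha=1,\\[4pt] \displaystyle\int_I\frac{|\nabla^mf(x)-\nabla^mf(y)|^\pi}{|x-y|^{d+\alpha\pi}}\,dy,&\alpha<1.\end{cases}$$
For each $x$, the map $f\mapsto Sf(x)$ is a seminorm. The norm of $W^{s,\pi}$ is $\|f\|_{s,\pi}=\|Sf\|_{\mathbb L^\pi(I)}$, and
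$$\mathcal W(L)=\{f\in C^\infty:\ \|f\|_{s,\pi}\le L\}.$$

**Remark 2.1.** We use smooth functions so that (2) makes sense for every $s$. By Fatou's lemma, the risk of a procedure is lower semicontinuous in $(Hf,Tf)\in\mathbb L^2(\mu)\times\mathbb L^p(\nu)$. Hence $R$ is also the minimax risk over the whole Sobolev ball if $s\pi>d$. If $\mu$ and $\nu$ have densities, it is the minimax risk over the bounded functions of that ball.

### 2.2 Local inequalities

Put $B(x,\delta)=\{y\in I:|y-x|_\infty<\delta\}$. A closed dyadic cube $Q\subset I$ of generation $j$ has side $\delta_Q=2^{-j}$ and center $x_Q$. We write $2Q=B(x_Q,\delta_Q)$ and $4Q=B(x_Q,2\delta_Q)$. A point belongs to $4Q$ for at most $5^d$ cubes of each generation.

Fix smooth functions $0\le\chi_Q\le1$, equal to one near $Q$ and supported in $2Q$, with $|\nabla^l\chi_Q|\le C\delta_Q^{-l}$ for $l\le m+1$. We denote by $M$ the Hardy–Littlewood maximal operator.

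Let $\mathcal P$ be the space of $\mathbb R^N$-valued polynomials of degree at most $m$, and let $D=\dim\mathcal P$. Let $J_xf\in\mathcal P$ be the Taylor polynomial of $f$ at $x$. Set
$$|P|_{x,\delta}^2=\sum_{|\beta|\le m}\delta^{2(|\beta|-s)}|\partial^\beta P(x)|^2 .$$
The next four properties are standard. Short proofs are in the Appendix.

**Property 2.1.** *If the $f_i$ have disjoint supports, then $\|\sum f_i\|_{s,\pi}^\pi\le2^{\pi-1}\sum\|f_i\|_{s,\pi}^\pi$.*

**Property 2.2.** *Let $y\in B=B(z,\delta)$ with $z\in I$ and $\delta\le2$, and let $j\le m$. Then*
$$\operatorname{avg}_B|\nabla^j(f-J_yf)|\le C\delta^{s-j}M(Sf)(y)\qquad(\alpha=1),$$
$$\big(\operatorname{avg}_B|\nabla^j(f-J_yf)|^\pi\big)^{1/\pi}\le C\delta^{s-j}Sf(y)\qquad(\alpha<1).$$

**Property 2.3.** *Fix $r\in(d/\alpha,\pi]$. For $\delta\le1$ and $y\in B(x,2\delta)$,*
$$|J_xf-J_yf|_{x,\delta}\le C_r\,\delta^{-d/r}\|Sf\|_{\mathbb L^r(B(x,2\delta))},\qquad |J_xf|_{x,1}\le C_r\|Sf\|_{\mathbb L^r(I)}.$$

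**Property 2.4.** *If $\alpha\pi>d$, then*
$$\|\chi_Qf\|_{s,\pi}\le C\big(\|Sf\|_{\mathbb L^\pi(4Q)}+\delta_Q^{d/\pi}|J_{x_Q}f|_{x_Q,\delta_Q}\big).$$

### 2.3 Bumps adapted to a convex set

The following result replaces the wavelet basis. Its bumps are cut out of the convex set itself, so they inherit any bound on $\|Hf\|_\mu$ that the set satisfies.

**Proposition 2.1.** *Assume $\alpha\pi>d$. Let $0\le g\in\mathbb L^\pi(I)$. Let $K\subset\mathcal W(1)$ be convex and symmetric, with $Sf\le g$ for all $f\in K$. Then there is a countable family of dyadic cubes $Q_i$ and functions $u_i=\chi_{Q_i}f_i$, with $f_i\in K$, such that:*

*(a) $\sum_i1_{4Q_i}\le C$;*

*(b) $\|u_i\|_{s,\pi}\le C$ and $\sum_i\|u_i\|_{s,\pi}^\pi\le C\|g\|_\pi^\pi$;*

*(c) for every $x\in I$ and every seminorm $\ell$ on $\mathcal P$,*
$$\sup_{f\in K}\ell(J_xf)\le C\max_{i:\,x\in Q_i}\ell(J_xu_i).$$

An empty maximum is zero.

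**Proof of Proposition 2.1.** We may assume $\|g\|_\pi>0$.

*Step 1: a scale of norms.* Let $r$ be the midpoint of $(d/\alpha,\pi)$, and let $\kappa=\alpha-d/r>0$. Define
$$\tau(x,\delta)=\min\Big\{\delta^{-d/\pi},\ \sup_{\rho\ge\delta}\rho^{-d/r}\|g\|_{\mathbb L^r(B(x,2\rho))}\Big\}.$$
Then $\tau(x,\delta)\le\tau(x,\delta/2)\le2^{d/r}\tau(x,\delta)$. Also $\tau(x,\delta)\asymp\tau(y,\delta)$ when $|x-y|_\infty\le2\delta$. The Euclidean norms $\|P\|_{x,j}=|P|_{x,2^{-j}}/\tau(x,2^{-j})$ therefore satisfy
$$2^\kappa\|P\|_{x,j}\le\|P\|_{x,j+1}\le2^s\|P\|_{x,j}.\tag{3}$$

For $Q$ of generation $j$, write $\|\cdot\|_Q=\|\cdot\|_{x_Q,j}$. If $x\in4Q$, then $\|\cdot\|_Q\asymp\|\cdot\|_{x,j}$. Property 2.3, used with both exponents $r$ and $\pi$, gives for $f\in K$
$$\|J_xf-J_{x_Q}f\|_Q\le C_0\quad(x\in4Q),\qquad\|J_{x_I}f\|_I\le C_0.\tag{4}$$

*Step 2: semi-axes.* The set $\sigma(x)=\{J_xf:f\in K\}$ is bounded, convex and symmetric. By John's theorem there is a centered ellipsoid $\mathcal E_Q$, possibly degenerate, with
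$$\mathcal E_Q\subset\sigma(x_Q)\subset2\sqrt D\,\mathcal E_Q .$$
Let $a_{Q,1}\ge\dots\ge a_{Q,D}\ge0$ be its semi-axes for $\|\cdot\|_Q$, with orthonormal directions $P_{Q,l}$. Choose $f_{Q,l}\in K$ with $J_{x_Q}f_{Q,l}=a_{Q,l}P_{Q,l}$.

Consider the widths
$$d_l(x,j)=\inf_{\dim V<l}\ \sup_{P\in\sigma(x)}\ \inf_{P'\in V}\|P-P'\|_{x,j},$$
where $V$ ranges over subspaces of $\mathcal P$. By (3), $d_l(x,j+1)\ge2^\kappa d_l(x,j)$.

The widths of an ellipsoid are its semi-axes. By (4), $\sigma(x)$ and $\sigma(x_Q)$ are within Hausdorff distance $C_0$ when $x\in4Q$. So $1+a_{Q,l}$ and $1+d_l(x,j)$ differ by at most a factor $C_1\ge1$, where $j$ is the generation of $Q$.

Put $A=2\max(C_0,C_1)$. If $a_{Q,l}\ge A$, then $d_l(x,j)\ge1$, and hence $a_{Q,l}\asymp d_l(x,j)$. Summing a geometric series gives, for all $x\in I$ and $\Lambda\ge A$,
$$\sum_{(Q,l):\ x\in4Q,\ a_{Q,l}\ge\Lambda}\frac1{a_{Q,l}}\le\frac{C_2}\Lambda.\tag{5}$$

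*Step 3: expansion along a chain.* Fix $f\in K$ and $x\in I$. Let $I=R_0\supset R_1\supset\cdots$ be dyadic cubes of successive generations containing $x$. Put $f^0=f$ and
$$c_{j,l}=\langle J_{x_{R_j}}f^j,P_{R_j,l}\rangle_{R_j},\qquad f^{j+1}=f^j-{\sum_l}'\frac{c_{j,l}}{a_{R_j,l}}f_{R_j,l}.$$
The prime restricts a sum to the semi-axes that are at least $A$. We have $f^j\in n_jK$, where
$$n_j=1+\sum_{i<j}{\sum_l}'\frac{|c_{i,l}|}{a_{R_i,l}}.$$

The polynomial $J_{x_{R_j}}f^{j+1}$ lies in $2\sqrt D\,n_{j+1}\mathcal E_{R_j}$ and has no component along the axes of length at least $A$. Its norm for $\|\cdot\|_{R_j}$ is thus at most $2\sqrt D\,An_{j+1}$. By (3) and (4), it follows that
$$\|J_{x_{R_j}}f^j\|_{R_j}\le Cn_j\qquad(j\ge0).$$
Hence $|c_{j,l}|\le Cn_j$ and $n_{j+1}\le n_j\big(1+C\sum_l'a_{R_j,l}^{-1}\big)$. By (5), $n_j\le C$, so $|c_{j,l}|\le C_3$ for all $j,l$.

We also get $\|J_xf^j\|_{x,j}\le C$, and (3) then shows that $J_xf^j\to0$. Therefore
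$$J_xf=\sum_j{\sum_l}'\frac{c_{j,l}}{a_{R_j,l}}J_xf_{R_j,l}.\tag{6}$$

*Step 4: the family.* Take $\Lambda=A+2C_2C_3$, and keep the pairs $i=(Q,l)$ with $A\le a_{Q,l}<\Lambda$. Property (a) follows from (5).

Let $\omega=\sup_K\ell(J_xf)<\infty$. By (5), the terms of (6) with $a_{R_j,l}\ge\Lambda$ contribute at most $\omega/2$ to $\ell(J_xf)$. Since $\chi_Q=1$ near $Q$, the others contribute at most $C\max_{i:\,x\in Q_i}\ell(J_xu_i)$. Taking the supremum over $f$ proves (c).

Finally put $g^*=g+(Mg^r)^{1/r}$. Since $r<\pi$, we have $\|g^*\|_\pi\le C\|g\|_\pi$. Also $\tau(x_Q,\delta_Q)\le Cg^*$ on $Q$. Property 2.4 gives
$$\|u_i\|_{s,\pi}+\delta_{Q_i}^{d/\pi}\tau(x_{Q_i},\delta_{Q_i})\le C\min\{1,\|g^*\|_{\mathbb L^\pi(4Q_i)}\}.\tag{7}$$
Together with (a), this proves (b). $\square$

We shall use one such family for each probability level $4^{-k}$. The next lemma merges them into a single disjoint family.

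**Lemma 2.1.** *For $k\ge1$, let $\mathcal I_k$ be disjoint countable sets. Each $i\in\mathcal I_k$ carries a dyadic cube $Q_i$, numbers $w_i,\gamma_i\ge0$, and the weight $\eta_i=2^{-k}$. Assume that*
$$\sum_{i\in\mathcal I_k}1_{4Q_i}\le C_*\ \text{ for all }k,\qquad w_i\le C_*,\qquad\sum_i\eta_i^2w_i^\pi\le C_*.$$
*Then $\sum_i\eta_i^2\gamma_i\le C\sup_{\mathcal J}\sum_{i\in\mathcal J}\eta_i\gamma_i$. The supremum is over the finite sets $\mathcal J$ whose cubes $2Q_i$ are disjoint and which satisfy $\sum_{\mathcal J}\eta_iw_i^\pi\le C$. Here $C$ depends only on $C_*$ and $\pi$.*

## 3 Minimax study under $\mathbb L^p$ risk

A *bump system* is a finite family of functions $f_i\in C^\infty$ with disjoint supports, and of numbers $\eta_i\in(0,\frac12]$, such that
$$\|Hf_i\|_\mu^2\le\log\frac1{\eta_i},\qquad\|f_i\|_{s,\pi}\le L,\qquad\sum_i\eta_i\|f_i\|_{s,\pi}^\pi\le L^\pi.$$
One should think of $f_i$ as present with probability $\eta_i$. The first condition prevents its reliable detection. Set
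$$\mathcal B=\sup\sum_i\eta_i\|Tf_i\|_{\nu,p}^p,$$
where the supremum is over all bump systems. Let $\mathcal B_0$ be the supremum over those with all $\eta_i=\frac12$.

**Theorem 3.1.** *Let $d/\alpha<\pi<\infty$ and $1\le p<\infty$. For all $\mu,\nu,H,T$ and $L>0$,*
$$c\,\mathcal B\le R\le C\,\mathcal B .$$
*The lower bound holds for all $s>0$ and $1<\pi<\infty$.*

**Theorem 3.2.** *Let $d/\alpha<\pi<\infty$ and $1\le p\le\pi$. Let $R_{\rm lin}$ be the minimax risk among linear procedures. For all $\mu,\nu,H,T$ and $L>0$,*
$$R\asymp R_{\rm lin}\asymp\mathcal B_0 .$$

When $d=1$, these theorems cover every integer $s\ge1$ and every $1<\pi<\infty$.

In both proofs we take $L=1$, after replacing $(f,H,T)$ by $(f/L,LH,LT)$. By Property 2.3, $b=\sup_{f\in\mathcal W(1)}\sup_x|Tf(x)|$ is finite when $\alpha\pi>d$.

We use the following case of the minimax theorem of Fan (1953). Let $\rho(z,f)$ be real valued, and convex and lower semicontinuous in $z$ on a compact convex set. Then
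$$\min_z\sup_f\rho(z,f)=\sup_\Pi\min_z\int\rho(z,f)\,d\Pi(f),\tag{8}$$
where $\Pi$ ranges over the finitely supported probability measures.

### 3.1 Proof of Theorem 3.1: upper bound and lower bound

#### 3.1.1 Upper bound

*Step 1: two draws from the posterior.* Every law $\mathbb P_f$ is absolutely continuous with respect to $\mathbb P_0$. The procedures with $|\hat u|\le b$ form a weakly compact convex subset of $\mathbb L^2(\mathbb P_0\otimes\nu)$. On this set the risk is convex and strongly continuous, hence weakly lower semicontinuous. By (8), it suffices to bound the Bayes risk of a finitely supported prior on $\mathcal W(1)$.

Let $F$ follow this prior. Given $Y$, draw $F'$ from the posterior independently of $F$, and put $h=(F-F')/2$. Then $h$ takes finitely many values, all in $\mathcal W(1)$. By Jensen's inequality, the posterior mean has Bayes risk at most $2^p\,\mathbb E\|Th\|_{\nu,p}^p$.

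The pairs $(F,Y)$ and $(F',Y)$ have the same law. So $\langle\varphi,Hh\rangle_\mu$ is the average of two variables with law $\mathcal N(0,\|\varphi\|_\mu^2)$. By convexity,
$$\mathbb E\exp\langle\varphi,Hh\rangle_\mu\le\exp(\|\varphi\|_\mu^2/2).\tag{9}$$

*Step 2: one convex set for each level.* Enlarge the probability space so that it has no atoms. For $k\ge1$, let $K_k\subset\mathcal W(1)$ be the symmetric convex hull of the functions
$$h_U=\mathbb E(h\mid U),\qquad \mathbb P(U)=4^{-k}.$$
Jensen's inequality and (9) give $\exp\langle\varphi,Hh_U\rangle_\mu\le4^k\exp(\|\varphi\|_\mu^2/2)$. The choice $\varphi=Hh_U$ yields
$$\|Hf\|_\mu^2\le2k\log4\qquad(f\in K_k).\tag{10}$$

Let $X_y^*$ be the decreasing rearrangement of the random variable $Sh(y)$. Put
$$g_k(y)=4^k\int_0^{4^{-k}}X_y^*(t)\,dt.$$
Since $f\mapsto Sf(y)$ is a seminorm, $Sf\le g_k$ for all $f\in K_k$. Hardy's inequality gives
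$$\sum_{k\ge1}4^{-k}g_k(y)^\pi\le\frac43\int_0^1\Big(\frac1t\int_0^tX_y^*\Big)^\pi dt\le C\,\mathbb E\,Sh(y)^\pi.$$
Integrating in $y$, we obtain
$$\sum_{k\ge1}4^{-k}\|g_k\|_\pi^\pi\le C.\tag{11}$$
Thus all the levels share one smoothness budget. This is why no logarithm is lost.

*Step 3: quantiles.* Put $\omega_k(x)=\sup_{K_k}|Tf(x)|$, and let $Z$ be a coordinate of $Th(x)$. If $\mathbb P(Z>\omega_k(x))>4^{-k}$, we can choose $U$ inside this event, and then $|Th_U(x)|>\omega_k(x)$. This is impossible. The same argument applies to $-Z$, so $\mathbb P(|Z|>\omega_k(x))\le2\cdot4^{-k}$.

Considering the first $k$ with $|Z|\le\omega_k(x)$, we get
$$\mathbb E|Th(x)|^p\le C\sum_{k\ge1}4^{-k}\omega_k(x)^p.\tag{12}$$

*Step 4: conclusion.* Apply Proposition 2.1 to each pair $(K_k,g_k)$. Call the resulting bumps $u_i$, $i\in\mathcal I_k$, and put $\eta_i=2^{-k}$. By (12) and property (c), with $\ell(P)=|T(x)P(x)|$,
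$$\mathbb E\|Th\|_{\nu,p}^p\le C\sum_i\eta_i^2\|Tu_i\|_{\nu,p}^p.$$
By (a), (b) and (11), Lemma 2.1 applies with $w_i=\|u_i\|_{s,\pi}$ and $\gamma_i=\|Tu_i\|_{\nu,p}^p$.

Since $0\le\chi_Q\le1$, inequality (10) gives $\|Hu_i\|_\mu^2\le4\log(1/\eta_i)$. For a small constant $c$, every set $\mathcal J$ in Lemma 2.1 therefore yields a bump system $(cu_i,\eta_i)_{i\in\mathcal J}$. Hence $R\le C\mathcal B$. $\square$

#### 3.1.2 Lower bound

Fix a bump system and a procedure $\hat u$. Let the $\varepsilon_i$ be independent Bernoulli variables with parameters $\eta_i$, and put $F=\frac16\sum\varepsilon_if_i$. The event
$$U_i=\Big\{\sum_{l\ne i}\varepsilon_l\|f_l\|_{s,\pi}^\pi\le2\Big\}$$
is independent of $\varepsilon_i$ and has probability at least $\frac12$. On this event, $F\in\mathcal W(1)$ by Property 2.1. So the maximal risk of $\hat u$ is at least
$$\sum_i\mathbb E\Big(1_{U_i}\int_{\operatorname{supp}f_i}|\hat u-TF|^p\,d\nu\Big).$$

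Condition on $(\varepsilon_l)_{l\ne i}$. Let $P^0,P^1$ be the two laws of $Y$ that correspond to $\varepsilon_i=0,1$. For every value of $\hat u$, the integral is at least $12^{-p}\|Tf_i\|_{\nu,p}^p$ under one of the two hypotheses.

Under $P^1$, the variable $\log(dP^1/dP^0)$ is Gaussian with mean $\|Hf_i\|_\mu^2/72\le\log(1/\eta_i)$. Hence
$$\int\min\{(1-\eta_i)dP^0,\eta_idP^1\}\ge\frac{\eta_i}2\,P^1\Big(\eta_i\frac{dP^1}{dP^0}\le1\Big)\ge\frac{\eta_i}4.$$
It follows that $R\ge\frac18\,12^{-p}\,\mathcal B$. $\square$

### 3.2 Proof of Theorem 3.2

We already have $c\mathcal B_0\le R\le R_{\rm lin}$. It remains to prove $R_{\rm lin}\le C\mathcal B_0$. We treat each coordinate of $Tf$ separately, so we may assume that $Tf$ is scalar.

The risk of the linear procedure $\hat u(x)=Y(\varphi_x)$ is at most $C\rho(\varphi,f)$, where
$$\rho(\varphi,f)=\int\big(|Tf(x)-\langle\varphi_x,Hf\rangle_\mu|^p+\|\varphi_x\|_\mu^p\big)\,d\nu(x).$$
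Apply (8) on the weakly compact convex subset $\{\|\varphi_x\|_\mu\le b\}$ of $\mathbb L^2(\nu;\mathbb L^2(\mu))$. It suffices to bound $\min_\varphi\mathbb E\rho(\varphi,F)$ when $F$ takes finitely many values in $\mathcal W(1)$.

Let $p'$ be the conjugate exponent of $p$, and define
$$K=\{f=\mathbb E(\zeta F):\ \|\zeta\|_{\mathbb L^{p'}(\mathbb P)}\le1,\ \|Hf\|_\mu\le1\}.$$
Finite-dimensional duality gives
$$\min_\varphi\Big\{\|TF(x)-\langle\varphi,HF\rangle_\mu\|_{\mathbb L^p(\mathbb P)}+\|\varphi\|_\mu\Big\}=\sup_{f\in K}Tf(x)=:\omega(x).$$
The minimizer of least norm is measurable in $x$. Comparison with $\varphi=0$ shows that its norm is at most $b$. So $\min_\varphi\mathbb E\rho(\varphi,F)\le\int\omega^p\,d\nu$.

Since $p\le\pi$, every $f\in K$ satisfies $Sf\le g=(\mathbb E(SF)^\pi)^{1/\pi}$, and $\|g\|_\pi\le1$. Apply Proposition 2.1, and then Lemma 2.1 with the single level $k=1$. As in Step 4 above, we obtain $\int\omega^p\,d\nu\le C\mathcal B_0$. $\square$

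**Remark 3.1.** These proofs use only that $Tf(x)$ is a linear function of $J_xf$ with bounded Borel coefficients. Both theorems therefore hold for the estimation of derivatives of order at most $m$.

## 4 Minimax study under quadratic risk for every smoothness

In this section $p=\pi=2$, while $s>0$ and $d$ are arbitrary. We write $\|\cdot\|_s=\|\cdot\|_{s,2}$, which is a Hilbert norm, and $\|\cdot\|_\nu=\|\cdot\|_{\nu,2}$.

For $\lambda,t>0$, let $\mathsf N(\lambda,t)\le\infty$ be the largest number of functions in $C^\infty$ with disjoint supports, each of which satisfies
$$\|Tf\|_\nu^2>\lambda\|f\|_s^2+t\|Hf\|_\mu^2.\tag{13}$$
This count is nonincreasing in both variables. Define
$$\lambda_*=\inf\Big\{\lambda>0:\ \int_0^\infty\mathsf N(\lambda,t)\,dt\le\lambda L^2\Big\}\in[0,\infty].$$

**Theorem 4.1.** *Let $p=\pi=2$ and $s>0$. For all $\mu,\nu,H,T$ and $L>0$,*
$$R\asymp R_{\rm lin}\asymp L^2\lambda_*.$$

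The main point is that disjoint supports capture the dimension of the problem.

**Theorem 4.2.** *Let $p=\pi=2$ and $\mathsf N(\lambda,t)<\infty$. Every finite-dimensional space $V\subset C^\infty$ has a subspace of codimension at most $C\,\mathsf N(\lambda,t)$ on which*
$$\|Tf\|_\nu^2\le C_4\lambda\|f\|_s^2+t\|Hf\|_\mu^2 .$$
*The constants $C$ and $C_4\ge1$ depend only on $d,N,s$.*

### 4.1 Proof of Theorem 4.2

The case $\mathsf N(\lambda,t)=0$ is immediate, so assume $\mathsf N(\lambda,t)\ge1$. Call a set *bad* if it contains the support of a function satisfying (13).

Fix a large integer $J$. Examine the dyadic cubes of generations $J,J-1,\dots,0$ one at a time, in this order. Select $Q$ if the part of $2Q$ lying outside the doubles of the previously selected cubes is bad. These parts are disjoint. So the selected cubes $Q_1,\dots,Q_k$, listed in order of selection, satisfy $k\le\mathsf N(\lambda,t)$. By construction:

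> (∗) If a cube $Q$ was examined before $Q_i$, then $2Q\setminus\bigcup_{l<i}2Q_l$ is not bad. The set $I\setminus\bigcup_{l\le k}2Q_l$ is not bad either.

Choose smooth functions $a_i,b_i$ with $a_i^2+b_i^2=1$ such that:

- $b_i=0$ on $2Q_i$;
- $(a_i,b_i)=(0,1)$ outside a compact subset of $4Q_i$;
- their derivatives of order $l\le m+1$ are bounded by $C\delta_{Q_i}^{-l}$.

For each generation, choose smooth functions $\psi_Q$ supported in $2Q$, with $\sum_Q\psi_Q^2=1$ and $|\nabla^l\psi_Q|\le C\delta_Q^{-l}$. Let $\Theta$ be the family formed by $\prod_{l\le k}b_l$ and the functions
$$\theta_{i,Q}=\psi_Q\,a_i\prod_{l<i}b_l,\qquad1\le i\le k,\quad\delta_Q=\delta_{Q_i}/2.$$
Then $\sum_{\theta\in\Theta}\theta^2=1$.

**Lemma 4.1.** *Assume that $\int_{4Q}\partial^\beta f=0$ for all $|\beta|\le m$ and all $Q\in\{Q_1,\dots,Q_k,I\}$. Then $\sum_{\theta\in\Theta}\|\theta f\|_s^2\le C\|f\|_s^2$.*

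Impose these conditions on $f\in V$, together with $f(x_{Q_i})=0$ for $i\le k$. This makes at most $C\,\mathsf N(\lambda,t)$ linear conditions.

Let $\Theta'$ consist of the $\theta_{i,Q}$ for which $Q_i$ has generation $J$. On their supports, $|f|\le C2^{-J}\|\nabla f\|_\infty$. Since $V$ is finite-dimensional, we may take $J$ so large that this implies
$$\sum_{\theta\in\Theta'}\|T(\theta f)\|_\nu^2\le\lambda\|f\|_s^2.$$
By (∗), the support of any other $\theta\in\Theta$ is not bad, so $\theta f$ does not satisfy (13). Therefore
$$\|Tf\|_\nu^2=\sum_\theta\|T(\theta f)\|_\nu^2\le\lambda\|f\|_s^2+\lambda\sum_\theta\|\theta f\|_s^2+t\sum_\theta\|H(\theta f)\|_\mu^2.$$
The last sum equals $\|Hf\|_\mu^2$, and Lemma 4.1 completes the proof. $\square$

### 4.2 Proof of Theorem 4.1: upper bound and lower bound

#### 4.2.1 Upper bound

Take $\lambda$ with $\int\mathsf N(\lambda,t)\,dt\le\lambda L^2$, and a finite-dimensional space $V\subset C^\infty$. Put
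$$q(f)=\|Tf\|_\nu^2-2C_4\lambda\|f\|_s^2.$$
Since $\mathsf N(\lambda,t)=0$ for large $t$, the form $q$ is negative definite on $\{f\in V:\|Hf\|_\mu=0\}$. Hence
$$\bar q(y)=\max\{q(f):f\in V,\ Hf=y\}$$
is a quadratic form on $HV\subset\mathbb L^2(\mu)$, and the maximizer is linear in $y$.

By Theorem 4.2, $\bar q$ has at most $C\,\mathsf N(\lambda,t)$ eigenvalues larger than $t$. Let $G$ be the square root of its positive part. Integrating in $t$ bounds the Hilbert–Schmidt norm: $\|G\|_{HS}^2\le C\lambda L^2$. Moreover,
$$\|Tf\|_\nu^2\le2C_4\lambda\|f\|_s^2+\|GHf\|_\mu^2\qquad(f\in V).$$

So the map $(\sqrt{2C_4\lambda}\,f,\,GHf)\mapsto Tf$ extends to a contraction $(U_1,U_2)$ from the Hilbert sum $V\oplus HV$ to $\mathbb L^2(\nu)$. Put $\Gamma_V=U_2G$, extended by zero on $(HV)^\perp$. Then
$$\|\Gamma_V\|_{HS}^2\le C\lambda L^2,\qquad\|Tf-\Gamma_VHf\|_\nu^2\le2C_4\lambda\|f\|_s^2\quad(f\in V).$$

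A weak cluster point $\Gamma$ of the net $(\Gamma_V)$ satisfies both bounds, the second one for all $f\in C^\infty$. On $\mathcal W(L)$, the linear procedure $\Gamma Y$ has risk
$$\|Tf-\Gamma Hf\|_\nu^2+\|\Gamma\|_{HS}^2\le C\lambda L^2.\qquad\square$$

#### 4.2.2 Lower bound

Let $0<\lambda<\lambda_*$. There are $0=t_0<t_1<\dots<t_k$ and integers $n_i\le\mathsf N(\lambda,t_i)$ with $\sum(t_i-t_{i-1})n_i>\lambda L^2$. For each $i$, choose $n_i$ functions with disjoint supports which satisfy (13) with $t=t_i$. Let $V$ be the span of all these functions.

For small $\epsilon>0$, these finitely many strict inequalities remain true when $\|Hf\|_\mu^2$ is replaced by
$$|||f|||^2=\|Hf\|_\mu^2+\epsilon\int_I|f|^2\,dx.$$
This is the information norm of the experiment in which we also observe $\sqrt\epsilon f$ in an independent white noise. The extra observation can only decrease the minimax risk.

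Put $q(f)=\|Tf\|_\nu^2-\frac\lambda2\|f\|_s^2$. By Property 2.1, $q(f)>t_i|||f|||^2$ for nonzero $f$ in the span of the $i$-th family. So $q$ has at least $n_i$ eigenvalues larger than $t_i$ on $(V,|||\cdot|||)$. Its trace on its positive spectral subspace $V_+$ therefore exceeds $\lambda L^2$.

Choose a basis $(e_j)$ of $V_+$ which is orthonormal for $|||\cdot|||$ and orthogonal for $\|\cdot\|_s$. With $w=\sum\|e_j\|_s^2$, we have
$$\sum_j\|Te_j\|_\nu^2\ge\lambda L^2+\lambda w/2.$$
Let $\gamma^2=\min(1,L^2/w)$ and $F=\gamma\sum\varepsilon_je_j$, with independent uniform signs $\varepsilon_j$. Then $F\in\mathcal W(L)$.

The observation reduces to the variables $\gamma\varepsilon_j+\xi_j$, with independent standard Gaussian $\xi_j$. So the signs are independent under the posterior. Since $\gamma\le1$, their mean posterior variance is at least an absolute constant $c$. The Bayes risk is thus at least
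$$c\gamma^2\sum_j\|Te_j\|_\nu^2\ge c\lambda L^2/2.\qquad\square$$

## 5 The one-dimensional model

Let $d=N=1$ and $H=T=1$. For model (1), take $d\mu=nv^{-2}dt$. Define
$$\mathcal B_{\rm pol}=\sup\sum_i\eta_i\int_{Q_i}|P_i|^p\,d\nu.$$
The supremum is over finite families of dyadic intervals $Q_i$ with disjoint doubles, polynomials $P_i$ of degree at most $m$, and numbers $\eta_i\in(0,\frac12]$. With $w_i=\delta_{Q_i}^{1/\pi-s}\sup_{Q_i}|P_i|$, the constraints are
$$\int_{2Q_i}P_i^2\,d\mu\le\log\frac1{\eta_i},\qquad w_i\le L,\qquad\sum_i\eta_iw_i^\pi\le L^\pi.$$

**Theorem 5.1.** *Let $1/\alpha<\pi<\infty$ and $1\le p<\infty$. Then $R\asymp\mathcal B_{\rm pol}$ for all $\mu,\nu$ and $L>0$. If $p\le\pi$, one may take all $\eta_i=\frac12$.*

The proof uses the following supplement to Proposition 2.1.

**Lemma 5.1.** *Let $d=N=1$, and let $K,g$ be as in Proposition 2.1. There are dyadic intervals $Q_i$ and polynomials $P_i\in\mathcal P$ such that:*

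- *$\sum1_{4Q_i}\le C$, $w_i\le C$ and $\sum w_i^\pi\le C\|g\|_\pi^\pi$;*
- *for each $i$ there is an $f\in K$ with $|P_i|\le|f|$ on $2Q_i$;*
- *$\sup_K|f(x)|\le C\max_{i:\,x\in Q_i}|P_i(x)|$ for all $x\in I$.*

**Proof of Theorem 5.1.** By scaling, $\|\chi_{Q_i}P_i\|_{s,\pi}\le Cw_i$. Hence $\mathcal B_{\rm pol}\le C\mathcal B\le CR$.

For the converse, repeat Step 4 of Section 3.1.1 with Lemma 5.1 in place of Proposition 2.1, and with $\gamma_i=\int_{Q_i}|P_i|^p\,d\nu$.

If $p\le\pi$, replacing $(P_i,\eta_i)$ by $(c\eta_i^{1/p}P_i,\frac12)$ preserves the constraints and changes the value by a constant factor. $\square$

**Remark 5.1.** Constant polynomials do not suffice when $s>1$. Take $L=1$, $\mu=n\delta_{1/2}$ and $\nu=\delta_{1/2+\epsilon}$. The polynomial $c(t-\frac12)$ gives $R\ge c\epsilon^p$. Constants give at most $C(n^{-p/2}+\epsilon^{p(s-1/\pi)})$, and $s-1/\pi>1$. So the shape of the bumps must depend on the weights.

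**Example 5.1.** In model (1), take $v(t)=t^{-\sigma/2}$ and $d\nu=t^\gamma dt$, with $\sigma,\gamma>-1$. Let $p=\pi>1/\alpha$ and $L=1$. Put $e=\frac{\sigma p}2-\gamma\big(1+\frac1{2s}\big)$. As $n\to\infty$, with constants that also depend on $\sigma$ and $\gamma$:

| Case | Order of $R$ |
|---|---|
| $e<1$ | $n^{-sp/(2s+1)}$ |
| $e=1$ | $n^{-sp/(2s+1)}(\log n)^{2s/(2s+1)}$ |
| $e>1$ | $n^{-(sp+\gamma)/(2s+1+\sigma-2/p)}$ |

To see this, consider a polynomial of size $a$ on a dyadic interval of length $\delta$ with right endpoint $t$. Up to constants, its information is $na^2t^\sigma\delta$, its gain is $a^pt^\gamma\delta$, and its cost $w^p$ is $a^p\delta^{1-sp}$.

Fix a small $\lambda$. The intervals with $t^\gamma\delta^{sp}\le\lambda$ have total gain at most $C\lambda$. The others satisfy $\delta\ge\delta(t)=(\lambda t^{-\gamma})^{1/(sp)}$ and $t\ge t_0=\lambda^{1/(sp+\gamma)}$. Their total gain is at most $C\,V(\lambda)$, where
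$$V(\lambda)=\int_{t_0}^1\big(nt^\sigma\delta(t)\big)^{-p/2}t^\gamma\,dt=n^{-p/2}\lambda^{-1/(2s)}\int_{t_0}^1t^{-e}\,dt.$$
Conversely, take intervals of length comparable to $\delta(t)$ which fill a fixed proportion of each $[2^{-j-1},2^{-j}]$ with $2^{-j}\ge t_0$. They give a gain of order $V(\lambda)$ at a cost of order $V(\lambda)/\lambda$. Solving $V(\lambda)=\lambda$ gives the table. For $\gamma=0$, its last line is the rate in Remark 3.3 of Chesneau (2007).

## 6 Appendix: proofs of technical lemmas

**Proof of Property 2.1.** At a given point, at most one $f_i$ has a nonzero value or derivative. For given $x$ and $y$, at most two of the differences $\nabla^mf_i(x)-\nabla^mf_i(y)$ are nonzero. $\square$

**Proof of Property 2.2.** Put $B_t=y+t(B-y)$ for $0<t\le1$. If $\alpha=1$, then $\operatorname{avg}_{B_t}|\nabla^{m+1}f|\le CM(Sf)(y)$. If $\alpha<1$, the definition of $S$ gives
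$$\operatorname{avg}_{B_t}|\nabla^mf-\nabla^mf(y)|^\pi\le C(t\delta)^{\alpha\pi}Sf(y)^\pi.$$
Insert these bounds into Taylor's formula with integral remainder along the segments from $y$, and use Minkowski's inequality. $\square$

**Proof of Property 2.3.** Let $B=B(x,2\delta)$, and let $B'\subset B$ be a box with sides comparable to $\rho$. The mean oscillation of $\nabla^mf$ on $B'$ is at most
$$C\rho^\alpha\operatorname{avg}_{B'}Sf\le C\rho^{\alpha-d/r}\|Sf\|_{\mathbb L^r(B)}.$$
This follows from Poincaré's inequality if $\alpha=1$, and from the definition of $S$ otherwise.

Summing over the boxes $y+2^{-i}(B-y)$ bounds the oscillation of $\nabla^mf$ on $B$ by $C_r\delta^{\alpha-d/r}\|Sf\|_{\mathbb L^r(B)}$. Taylor's formula gives the first inequality. Taking $\delta=1$ and using $|f|\le Sf$ gives $\|J_xf\|_{\mathbb L^1(I)}\le C_r\|Sf\|_r$, which implies the second. $\square$

**Proof of Property 2.4.** Let $t$ be the bracket on the right-hand side, and let $\delta=\delta_Q$. By Property 2.3, $|\nabla^jf|\le C\delta^{s-j-d/\pi}t$ on $4Q$ for $j\le m$. For $\alpha=1$, Leibniz's rule concludes.

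For $\alpha<1$, put $u=\nabla^m(\chi_Qf)$. If $x,y\in4Q$, then
$$|u(x)-u(y)|\le|\nabla^mf(x)-\nabla^mf(y)|+C\delta^{\alpha-1-d/\pi}t\,|x-y|.$$
If $x\in2Q$ and $y\notin4Q$, then $|x-y|\ge\delta$ and $|u(x)-u(y)|\le C\delta^{\alpha-d/\pi}t$. Each of these regions contributes at most $Ct^\pi$ to the double integral. Up to symmetry, the integrand vanishes elsewhere. $\square$

**Proof of Lemma 2.1.** We may assume that there are finitely many indices. Order them by nonincreasing size of $Q_i$. Keep each $i$ independently with probability $\epsilon\eta_i$, where $\epsilon=\min\{1,1/(4C_*)\}$. Let $\mathcal J$ be the set of kept indices $i$ such that $2Q_i$ meets no $2Q_l$ with $l$ kept and earlier. The cubes $2Q_i$, $i\in\mathcal J$, are disjoint.

If $l$ is earlier than $i$ and $2Q_l$ meets $2Q_i$, then $x_{Q_i}\in4Q_l$. So each $\mathcal I_k$ contains at most $C_*$ such indices $l$. Given that $i$ is kept, the probability that $i\notin\mathcal J$ is at most $\sum_kC_*\epsilon2^{-k}\le\frac14$.

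Let $X=\sum_{l\text{ kept}}\eta_lw_l^\pi$. Given that $i$ is kept, the mean of $X$ is at most $C'=C_*+C_*^\pi$. So $X\le4C'$ with conditional probability at least $\frac34$. Hence
$$\mathbb E\Big(1_{\{X\le4C'\}}\sum_{i\in\mathcal J}\eta_i\gamma_i\Big)\ge\frac\epsilon2\sum_i\eta_i^2\gamma_i,$$
and some realization does at least as well as the mean. $\square$

**Proof of Lemma 4.1.** Regard $\Theta$ as a field of unit vectors, so that the sum to be bounded is $\|\Theta\otimes f\|_s^2$. Let $\delta(x)$ be the smallest side of a cube $Q\in\{Q_1,\dots,Q_k,I\}$ with $x\in4Q$.

*Bounds on $\Theta$.* We claim that
$$|\nabla^l\Theta(x)|\le C\delta(x)^{-l}\qquad(l\le m+1),\tag{14}$$
and that, when $\delta(x)\le\delta(y)$,
$$|\nabla^l\Theta(x)-\nabla^l\Theta(y)|\le C\delta(x)^{-l}\min\{1,|x-y|/\delta(x)\}\qquad(l\le m).\tag{15}$$

Replace $(a_i,b_i)$ by $(0,1)$ whenever $4Q_i$ contains neither $x$ nor $y$. This does not change $\Theta$ near $x$ or near $y$. The remaining cubes are distinct, so their sides satisfy $\sum\delta_{Q_i}^{-1}\le C/\delta(x)$.

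Consider the vector with entries $a_i\prod_{l<i}b_l$ for $i\le k$, and last entry $\prod_{l\le k}b_l$. It is the image of a fixed unit vector under a product of plane rotations, the $i$-th of which has entries $\pm a_i$ and $b_i$. Rotations have norm one. By Leibniz's rule, the derivatives of order $l$ of this vector are bounded on $I$ by $C(\sum\delta_{Q_i}^{-1})^l\le C\delta(x)^{-l}$. Multiplying each remaining entry by its unit vector field $(\psi_Q)_Q$ preserves this bound. This proves (15), and the case $y=x$ gives (14).

*Bounds on $f$.* Put $g=Sf+M(Sf)$ if $\alpha=1$, and $g=Sf$ otherwise. Then $\|g\|_2\le C\|f\|_s$.

Let $Q$ realize $\delta(y)$. By Property 2.2 and the vanishing means, the mean of $\partial^\beta J_yf$ on $4Q$ has modulus at most $C\delta_Q^{s-|\beta|}g(y)$. Descending induction on $|\beta|$ gives
$$|\nabla^jf(y)|\le C\delta(y)^{s-j}g(y)\qquad(j\le m).\tag{16}$$
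If $\alpha=1$, then (14) and (16) give $|\nabla^{m+1}(\Theta\otimes f)|\le Cg$, which proves the lemma.

*The case $\alpha<1$.* Fix $0\le l\le m$, and put $u=\nabla^l\Theta$ and $w=\nabla^{m-l}f$. By Leibniz's rule and symmetry, it suffices to integrate the squares of
$$E_1=|u(x)-u(y)|\,|w(x)|,\qquad E_2=|u(y)|\,|w(x)-w(y)|$$
against $|x-y|^{-d-2\alpha}dx\,dy$ over the set $\{\delta(x)\le\delta(y)\}$.

By (15) and (16),
$$E_1\le C\delta(x)^\alpha\min\{1,|x-y|/\delta(x)\}\,g(x).$$
The integral in $y$ is thus at most $Cg(x)^2$.

If $l=0$, then $E_2=|\nabla^mf(x)-\nabla^mf(y)|$, which contributes at most $\|f\|_s^2$. Let $l\ge1$. Where $|x-y|\ge\delta(y)$, inequalities (14) and (16) give
$$E_2\le C\big(\delta(x)^\alpha g(x)+\delta(y)^\alpha g(y)\big).$$
Since $|x-y|\ge\delta(y)\ge\delta(x)$ there, this region contributes at most $C\|g\|_2^2$.

Finally, for $\rho\le\delta(y)$, Property 2.2 and (16) give
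$$\big(\operatorname{avg}_{B(y,\rho)}|w-w(y)|^2\big)^{1/2}\le C\rho\,\delta(y)^{l+\alpha-1}g(y).$$
Sum over $\rho=2^{-i}\delta(y)$, $i\ge0$. The integral in $x$ over $|x-y|<\delta(y)$ is at most
$$C\sum_i(2^{-i})^{2-2\alpha}g(y)^2\le Cg(y)^2.\qquad\square$$

**Proof of Lemma 5.1.** We first prove an elementary fact. Suppose that $f$ is smooth and $0<a\le|f^{(j)}|\le b$ on a compact interval. Then there are polynomials $P_0,\dots,P_j$ of degree at most $j$ such that, on this interval,
$$\sum_l|P_l|\le|f|\le\frac ba\sum_l|P_l|.\tag{17}$$

For $j=0$, take $P_0=a$. For $j\ge1$, let $x_0$ minimize $|f|$. Either $f(x_0)=0$ or $f$ has constant sign. In both cases
$$|f(x)|=|f(x_0)|+|x-x_0|\,|f_1(x)|,\qquad f_1(x)=\int_0^1f'(x_0+t(x-x_0))\,dt.$$
Since $a/j\le|f_1^{(j-1)}|\le b/j$, induction proves (17).

Now take a pair $(Q,l)$ kept in the proof of Proposition 2.1. Put $f=f_{Q,l}$, $\delta=\delta_Q$ and $\phi=\delta^s\tau(x_Q,\delta)$. Since $2C_0\le a_{Q,l}<\Lambda$, inequality (4) gives
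$$\max_{j\le m}\delta^j|f^{(j)}(x)|\asymp\phi\qquad(x\in4Q).$$

Split $Q$ into dyadic intervals $Q'$ of length $2^{-n_0}\delta$. On $2Q'$, each function $\delta^jf^{(j)}$ oscillates by at most $C2^{-\kappa n_0}\phi$. For $j<m$ this follows from the bound on the next derivative. For $j=m$ it follows from (4) applied to $Q'$ and from the growth bound on $\tau$.

Choose the constant $n_0$ large. Then for each $Q'$ there is a $j\le m$ with $\delta^j|f^{(j)}|\asymp\phi$ on the closure of $2Q'$. Apply (17) on this closure, and take all the resulting pairs $(Q',P)$.

Each of them satisfies $4Q'\subset4Q$ and $|P|\le|f|\le C\phi$ on $2Q'$. Its cost $w$ is therefore at most $C\delta^{1/\pi}\tau(x_Q,\delta)$. The three assertions now follow from (7), (17), and properties (a) and (c) of Proposition 2.1. $\square$

## References

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.* 18. arXiv:1106.4461.

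Birman, M. Sh. and Solomyak, M. Z. (1967). Piecewise polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

Carruth, J., Frei-Pearson, A., Israel, A. and Klartag, B. (2020). A coordinate-free proof of the finiteness principle for Whitney's extension problem. *Rev. Mat. Iberoam.* 36.

Chesneau, C. (2007). A maxiset approach of a Gaussian noise model. *TEST* 16. Numbering refers to the preprint *A maxiset approach of Gaussian white noise models*.

DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39.

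Fefferman, C. (1983). The uncertainty principle. *Bull. Amer. Math. Soc.* 9.

Fefferman, C. (2005). A sharp form of Whitney's extension theorem. *Ann. of Math.* 161.

Fefferman, C., Israel, A. and Luli, G. K. (2014). Sobolev extension by linear operators. *J. Amer. Math. Soc.* 27.

Grigor'yan, A., Netrusov, Y. and Yau, S.-T. (2004). Eigenvalues of elliptic operators and geometric applications. *Surveys in Differential Geometry* IX.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery from indirect observations. *Math. Stat. Learn.* 1.

Kerkyacharian, G. and Picard, D. (2004). Regression in random design and warped wavelets. *Bernoulli* 10.

Kerman, R. and Sawyer, E. (1986). The trace inequality and eigenvalue estimates for Schrödinger operators. *Ann. Inst. Fourier* 36.

Krieg, D. and Sonnleitner, M. (2020). Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.

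Pathak, R., Ma, C. and Wainwright, M. J. (2022). A new similarity measure for covariate shift with applications to nonparametric regression. *Proc. ICML*.

Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* 52.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli* 30.

Shvartsman, P. (2017). Whitney-type extension theorems for jets generated by Sobolev functions. *Adv. Math.* 313.

Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
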